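# Set-Point Tracking MPC with Exact Avoidance of Slowly Deforming Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the guarantees of set-point tracking model predictive control (MPC) with avoidance features for constrained linear systems. The known result is input-to-state stability (ISS) with respect to the supremum of the avoidance cost, which implies neither avoidance nor convergence. We modify the cost and add a multi-scale sequence of artificial waypoints. The controller receives the current free set, made of steady outputs with clearance $\rho$, and no forecast of its motion. Suppose that shortest paths in this set exceed straight-line distances by a factor of at most $a$, that every admissible steady output lies within $H$ of it, and that it recedes no faster than an explicit speed. Then, from a safe start, the output never enters a region, and the closed loop is exponentially ISS with respect to the distance from the target to the free set. In particular, a target that remains free is exponentially stable. Feasibility and an estimate of the earlier type hold without these three conditions. For velocity-limited integrators with at least two outputs and fixed $a>1$, the largest tolerable speed is

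$$\rho\exp\Big(-(1+o(1))\sqrt{2\ln a\,\ln(H/\rho)}\Big),\qquad H\to\infty .$$

The proposed design attains this rate, and knowledge of the future motion cannot improve it.

## 1. Introduction

Tracking MPC treats an artificial equilibrium as a decision variable and penalizes its distance to the target. This keeps the problem feasible when the target changes and, under convexity, gives convergence to the best admissible equilibrium (Limon et al., 2008; Ferramosca et al., 2009). Regions that the output must avoid destroy this convexity.

Santos, Ferramosca and Raffo (2023) handle a previously unknown number of regions through penalties, so that feasibility does not depend on them. Their main theorem bounds the tracking error by a decaying term plus $\gamma(S)$, where $S$ is the supremum of the avoidance cost. This residual counts regions that the system never approaches, and it grows with the penalty weights. The estimate also says nothing about avoidance, since a controller that ignores the regions satisfies it too.

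For static regions, convergence has been obtained in several ways. Cotorruelo et al. (2021) use a convexifying homeomorphism. Soloperto, Köhler and Allgöwer (2023) use the length of a shortest feasible curve as the offset cost. Köhler et al. (2025), the work closest to ours, optimize a path with finitely many segments inside the MPC, and prove avoidance and asymptotic stability among known static obstacles. Lorenzen et al. (2025) tie the artificial reference to a given path. Soloperto, Mesbah and Allgöwer (2022) explore fixed but partially unknown constraints. Castroviejo-Fernandez and Kolmanovsky (2026) design a reference governor for unions of polytopes. Several of these results cover nonlinear plants, which we do not consider.

For moving regions, Dahlin and Karayiannidis (2023) prove convergence of an MPC scheme in planar star worlds, provided that the environment eventually stops moving. Matveev, Hoy and Savkin (2014) guarantee progress of a planar kinematic robot among moving and deforming obstacles, under conditions on their speed and spacing. We are not aware of a tracking MPC with guaranteed convergence among non-convex regions that deform unpredictably forever.

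The difficulty is that a planned path may lose its clearance before it has been traversed. Protecting a whole detour of length $H$ against every possible motion limits the tolerated speed to order $1/H$. We instead plan waypoints whose spacing grows with the time until they are needed, and fill in each gap only when it is reached.

Several ingredients have precedents. Waypoints in the offset cost follow Köhler et al. (2025), and letting them yield to the obstacles recalls elastic bands (Quinlan and Khatib, 1993). An integer time-to-go is used in variable-horizon MPC (Richards and How, 2006). Soft constraints that tighten along the horizon come from predictive control barrier functions (Wabersich and Zeilinger, 2021). Nested scales appear in strategies for the angel problem (Kutz, 2005; Bollobás and Leader, 2006), and our impossibility result uses a time-varying curve of von Koch type.

The paper makes three contributions:

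i) a single-layer, memoryless tracking MPC for linear systems that is recursively feasible and satisfies an exponential version of the earlier ISS estimate, for any sequence of nonempty free sets;

ii) exact avoidance from a safe start with a finite penalty weight, and replacement of $\gamma(S)$ by a term that vanishes when the target stays free, for free sets of bounded stretch, depth and speed (Definition 1);

iii) a proof that the speed bound is optimal, to leading order in its exponent, for velocity-limited integrators with at least two outputs.

Section 2 states the problem. Section 3 gives the controller and the main results, and Section 4 derives further properties. Section 5 contains analytical examples, including the one that proves optimality. Section 6 concludes.

### Notation and definitions

The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $\|x\|_P^2=x'Px$. We write $\mathbb I_{0:N}=\{0,\dots,N\}$ and $s_+=\max\{s,0\}$. Sums of sets are Minkowski sums. To *project* a point on a compact set means to choose any nearest point of that set.

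## 2. Problem Description

The plant is

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\qquad (x(k),u(k))\in Z, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and the state is measured. The set $Z$ is a compact convex polyhedron with the origin in its interior.

Let $X$ and $Y$ be the sets of states and outputs generated by $Z$. Fix $\lambda\in(0,1)$ and define

$$Z_s=\{(x,u)\in Z: x=Ax+Bu\},\qquad Y_r=\{Cx+Du:(x,u)\in\lambda Z_s\}.$$

For $y\in Y_r$, let $g(y)=(x_s(y),u_s(y))$ be the point of least norm in $\lambda Z_s$ with output $y$. The minimizer of a strictly convex quadratic program is continuous and piecewise affine in the right-hand side of its constraints (Bemporad et al., 2002). Hence $g$ is Lipschitz on the polytope $Y_r$. A target $y_t\in Y_r$ has the steady state $x_t=x_s(y_t)$.

At time $k$ the output must lie outside regions $O_i(k)\subset\mathbb R^p$, whose number and shape may change. Fix a clearance $\rho>0$.

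**Assumption 2.** At time $k$ the controller receives a nonempty compact *free set* $F(k)\subseteq Y_r$ such that $F(k)+\rho\mathbb B$ meets none of the $O_i(k)$.

For instance, $F(k)$ may be a connected component of what remains of $Y_r$ after removing open enclosures of the regions. Future free sets are unknown.

**Definition 1.** Let $a>1$, $H\ge\rho$ and $\delta>0$. The sequence $F(\cdot)$ is *$(a,H,\delta)$-regular* if the following hold for all $k$.

- **(R1) Stretch.** Any $y,z\in F(k)$ are joined by a path in $F(k)$ of length at most $a\|y-z\|$.
- **(R2) Depth.** $\operatorname{dist}(y,F(k))\le H$ for all $y\in Y_r$.
- **(R3) Speed.** $F(k)\subseteq F(k+1)+\delta\mathbb B$.

Condition (R2) limits the thickness of the regions, but not their number or extent. It always holds for $H\ge\operatorname{diam}Y_r$. Condition (R3) limits only how fast free space is lost. No convexity, star shape or smoothness is required.

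The regions may also cover the target. We measure this by

$$e(k)=\operatorname{dist}(y_t,F(k)).$$

**Problem.** Find a feedback of $(x(k),y_t,F(k))$ that respects (1), keeps $y(k)$ outside all $O_i(k)$, and bounds the asymptotic tracking error in terms of $e(\cdot)$ alone, for regular sequences with $\delta$ as large as possible.

## 3. Control Design

We start from the result to be improved. It is quoted for comparison and is not used in the proofs.

**Theorem 1** (Santos et al., 2023, Theorem 2). *Consider tracking MPC with the standard terminal ingredients and an additive avoidance cost bounded by $S$. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, from every feasible initial state, the distance to the steady state $x_s$ satisfies*

$$\|x(k)-x_s\|\le\beta(\|x(0)-x_s\|,k)+\gamma(S).$$

Our design has local ingredients, a hierarchy of scales, and a cost that joins the two.

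**Assumption 3.** The weights $Q$ and $R$ are positive definite, $A_K=A+BK$ is Schur, and $P=A_K'PA_K+Q+K'RK$.

Take $\theta\in(0,1)$ with $\|A_Kx\|_P\le\theta\|x\|_P$ for all $x$. Take $r>0$ such that

$$\|x\|_P\le r\ \Longrightarrow\ (x,Kx)\in(1-\lambda)Z\ \text{ and }\ \|(C+DK)x\|\le\rho/2. \tag{2}$$

Fix any horizon $N\ge1$. Choose $L>0$ such that, for all $y,\tilde y\in Y_r$ and $(\Delta x,\Delta u)=g(y)-g(\tilde y)$,

$$N\|\Delta x\|_Q^2+N\|\Delta u\|_R^2+\|\Delta x\|_P^2\le L^2\|y-\tilde y\|^2. \tag{3}$$

The basic step length is

$$v=\min\Big\{\frac{\rho}{4N+2},\ \frac{(1-\theta)r}{3L}\Big\}. \tag{4}$$

Next fix $b>a$, and define

$$M=1+\Big\lceil\sqrt{2\log_b(6H/v)}\Big\rceil,\qquad \bar\delta=\frac{(b-a)v}{32\,b^{M+1}}. \tag{5}$$

Put $T_0=1$ and $\ell_0=v$. For $q=1,\dots,M$, put

$$\nu_q=\lceil b^{M+1-q}\rceil,\qquad T_q=\nu_qT_{q-1},\qquad \ell_q=vT_q/b^q.$$

We have $2\le\nu_q\le2b^{M+1-q}$ and $\ell_q/\ell_{q-1}=\nu_q/b\ge b^{M-q}$. Therefore

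$$\ell_M\ge vb^{M(M-1)/2}\ge6H,\qquad T_q\le\frac{2b^M\ell_{q-1}}{v},\qquad \bar\delta\le\frac{v}{32b^M}. \tag{6}$$

The middle inequality gives $2\bar\delta T_q\le(1-a/b)\ell_{q-1}$, that is,

$$a\ell_q/\nu_q+2\bar\delta T_q\le\ell_{q-1}. \tag{7}$$

Every $\tau\in\mathbb I_{0:T_M}$ has a unique mixed-radix expansion $\tau=\sum_{q=0}^Md_qT_q$ with integers $d_q\ge0$ and $d_q<\nu_{q+1}$ for $q<M$. Let $q_1\le\dots\le q_I$ be the list in which level $q$ occurs $d_q$ times, with $I=0$ if $\tau=0$. Let $t_i=\sum_{j<i}T_{q_j}$.

**Definition 2.** An *itinerary* in $F$ is a tuple $\mathbf z=(\tau;z_0,\dots,z_I)$ with all $z_i\in F$ and

$$\|z_i-z_{i-1}\|+2\bar\delta\,t_i\le\ell_{q_i},\qquad i=1,\dots,I. \tag{8}$$

The set of itineraries is $\mathcal I(F)$. It contains $(0;z)$ for every $z\in F$.

The $i$-th *leg*, from $z_{i-1}$ to $z_i$, starts at time $t_i$ and is allotted $T_{q_i}$ steps. Only its endpoints have to be free. The term $2\bar\delta t_i$ leaves room for them to drift before the leg starts.

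Let $h(d)=d^2$ for $0\le d\le v$ and $h(d)=2vd-v^2$ for $d\ge v$. This function is increasing, convex and $2v$-Lipschitz, and $d\min\{d,v\}\le h(d)\le d^2$. With $\rho_j=\rho/2+2(N-j)v$, the tracking cost, offset cost and avoidance measure are

$$J=\sum_{j=0}^{N-1}\big(\|x(j)-x_a\|_Q^2+\|u(j)-u_a\|_R^2\big)+\|x(N)-x_a\|_P^2,$$

$$V_{of}(\mathbf z)=\kappa\tau+\omega\,h(\|z_I-y_t\|),$$

$$\xi=\max\Big\{\|y_a-z_0\|,\ \max_{j\in\mathbb I_{0:N-1}}\big(\operatorname{dist}(y(j),F)-\rho_j\big)\Big\}.$$

At each time the controller solves the following problem, with $x=x(k)$ and $F=F(k)$, and applies the first input of any minimizer:

$$\begin{aligned}
V^O(x,y_t,F)=\min_{\mathbf u,\,y_a,\,\mathbf z}\ &J+V_{of}(\mathbf z)+\mu\xi\\
\text{s.t. }\ &x(0)=x,\quad\text{(1) holds for }j\in\mathbb I_{0:N-1},\\
&y_a\in Y_r,\quad(x_a,u_a)=g(y_a),\\
&\|x(N)-x_a\|_P\le r,\quad\mathbf z\in\mathcal I(F).
\end{aligned}\tag{9}$$

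The itinerary is coupled to the prediction only through the cost. Hence the set $X_N$ of feasible states depends on neither $F$ nor $y_t$. A minimizer exists on $X_N$, because the cost is continuous on each of finitely many compact feasible sets, one for each $\tau$.

To choose the weights, let $\bar J$ bound $J$ over all feasible points and set

$$c_0=\max\{1,\bar J/r^2\}\frac{\lambda_{\max}(P)}{\lambda_{\min}(Q)}\ge1,\qquad c_1=2(1+2c_0)L^2.$$

Then take

$$\kappa=16c_1v^2,\quad\omega=\frac{8\kappa b^M}{v^2},\quad W=\bar J+\kappa T_M+\omega h(\operatorname{diam}Y_r),\quad\mu\ge\frac{2W}{v}. \tag{10}$$

Thus $J+V_{of}\le W$ at every feasible point. Also $\xi\le\operatorname{diam}Y\le\bar\xi:=\max\{v,\operatorname{diam}Y\}$.

**Theorem 2** (Tracking with exact avoidance). *Let Assumptions 1–3 hold, and let the controller be given by (2)–(10). There are $c>0$ and $\vartheta\in(0,1)$, depending only on the plant and the design, such that the following hold for all $x(0)\in X_N$ and $y_t\in Y_r$.*

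*(i) For every sequence of free sets, (9) remains feasible, the constraints in (1) hold, and*

$$\|x(k)-x_t\|\le c\,\vartheta^k\|x(0)-x_t\|+c\,\sup_{j\ge0}\max_{y\in Y_r}\operatorname{dist}(y,F(j)). \tag{11}$$

*(ii) If (R3) holds with $\delta=v$, then $y(k)$ lies in $F(k)+\rho\mathbb B$, and hence outside every $O_i(k)$, for all $k\ge2\operatorname{diam}(Y)/v$. This holds for all $k\ge0$ if the start is safe, meaning that (9) has a feasible point with $\xi\le v/2$ at $k=0$. The start is safe whenever $\|x(0)-x_s(z)\|_P\le r$ for some $z\in F(0)$.*

*(iii) If $F(\cdot)$ is $(a,H,\bar\delta)$-regular, then (ii) applies and*

$$\|x(k)-x_t\|\le c\,\vartheta^k\|x(0)-x_t\|+c\max_{0\le j\le k}\vartheta^{k-j}e(j). \tag{12}$$

*In particular, $x_t$ is exponentially stable on $X_N$ if $y_t\in F(k)$ for all $k$, and $x(k)\to x_t$ if $e(k)\to0$. The tolerated speed satisfies*

$$\bar\delta\ge\frac{(b-a)v}{32b^3}\exp\Big(-\sqrt{2\ln b\,\ln(6H/v)}\Big). \tag{13}$$

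To compare the two theorems, suppose the penalty in Theorem 1 is at least $\alpha(\operatorname{dist}(y,F))$ for some $\alpha\in\mathcal K_\infty$. The supremum in (11) is then at most $\alpha^{-1}(S)$. So part (i) gives the estimate of Theorem 1 for the new controller, with exponential decay. Part (iii) replaces the supremum over all outputs by the value at the target alone. The depth $H$, which plays the role of $S$, no longer causes a steady error. It only lowers the tolerated speed, and does so more slowly than any power of $H$.

This remaining dependence on $H$ is unavoidable. In the next statement the plane is identified with the first two coordinates of $\mathbb R^p$, where $p\ge2$.

**Theorem 3** (Speed limit). *Let $1<b<a$, $\rho>0$ and $\bar v>0$. There is $c_*>0$ such that, for every sufficiently large $R_0$, the planar disc of radius $R_0$ contains compact sets $F(k)\ni(\pm R_0,0)$ with the following properties. They satisfy (R1), and they satisfy (R3) with*

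$$\delta=c_*\exp\Big(-\sqrt{2\ln b\,\ln(R_0/\rho)}\Big).$$

*Moreover, every sequence with $y(0)=(-R_0,0)$, $\|y(k+1)-y(k)\|\le\bar v$ and $\operatorname{dist}(y(k),F(k))\le\rho$ for all $k$ stays at distance at least $R_0/3$ from $(R_0,0)$.*

**Corollary 1** (Critical speed). *Fix $a>1$, $\rho>0$ and $p\ge2$. Consider a single or double integrator in $\mathbb R^p$ with fixed velocity and input bounds. Its output is the position, confined to a centered cube for which $\operatorname{diam}Y_r=H$. Let $\delta^*(H)$ be the supremum of the $\delta$ for which some controller achieves avoidance and $y(k)\to y_t$, from rest in $F(0)$, for every $(a,H,\delta)$-regular sequence with $e\equiv0$. Then*

$$\lim_{H\to\infty}\frac{\ln(\rho/\delta^*(H))}{\sqrt{2\ln a\,\ln(H/\rho)}}=1.$$

*The same limit holds if controllers may know the whole sequence $F(\cdot)$ in advance.*

Theorem 3 and Corollary 1 are proved in Section 5.3. The proof of Theorem 2 uses five lemmas, proved in the Appendix. They show that an itinerary can always be advanced by one step, and that the gain in offset cost pays for moving the artificial equilibrium.

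Call $(F,F^+)$ a *regular step* if one of the following holds.

- **(A)** $F$ satisfies (R1), $F^+$ satisfies (R2), and $F\subseteq F^++\bar\delta\mathbb B$.
- **(B)** Every point of $Y_r$ is within $\bar\delta$ of both $F$ and $F^+$.

Case (B) implies the last two conditions of (A). Below, a superscript $+$ marks quantities at the next time.

**Lemma 1** (Local law). *Let $y_a\in Y_r$, $\mathbf z\in\mathcal I(F)$ and $\|x-x_a\|_P\le r$. The law $u=u_a+K(x-x_a)$ gives a feasible point of (9) with $J=\|x-x_a\|_P^2$ and $\xi=\|y_a-z_0\|$. Moreover, (9) is recursively feasible for every sequence of free sets.*

**Lemma 2** (Cost bounds). *Every minimizer satisfies $J\le c_0\|x-x_a\|_Q^2$. There are $\underline\alpha,\bar\alpha>0$, independent of $x\in X_N$, $y_t$ and $F$, such that*

$$\underline\alpha\|x-x_t\|^2\le V^O(x,y_t,F)\le\bar\alpha\big(\|x-x_t\|^2+\operatorname{dist}(y_t,F)^2\big).$$

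**Lemma 3** (Countdown). *Let $(F,F^+)$ be a regular step, and let $\mathbf z\in\mathcal I(F)$ have $\tau\ge1$. There is $\mathbf z^+\in\mathcal I(F^+)$ with $\tau^+=\tau-1$ and $\|z_0^+-z_0\|\le2v$, whose last waypoint is within $\bar\delta$ of $z_I$.*

**Lemma 4** (Offset decrease). *Let $(F,F^+)$ be a regular step and $\mathbf z\in\mathcal I(F)$. There is $\mathbf z^+\in\mathcal I(F^+)$ with $\Delta:=\|z_0^+-z_0\|\le2v$ and*

$$V_{of}(\mathbf z^+)+c_1\Delta^2\le\Big(1-\frac{\kappa}{4W}\Big)V_{of}(\mathbf z)+c_2\operatorname{dist}(y_t,F^+)^2,$$

*where $c_2=81\omega+25c_1$.*

**Lemma 5** (Shifted solution). *Let $(\mathbf u,y_a,\mathbf z)$ minimize (9) and let $F\subseteq F^++v\mathbb B$. Let $\mathbf z^+\in\mathcal I(F^+)$ satisfy $\Delta=\|z_0^+-z_0\|\le2v$. The next problem has a feasible point with itinerary $\mathbf z^+$ whose values $\tilde J,\tilde\xi$ satisfy $\tilde\xi\le(\xi-v)_+$ and*

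$$\tilde J+\mu\tilde\xi\le\Big(1-\frac1{2c_0}\Big)J+\Big(1-\frac{v}{2\bar\xi}\Big)\mu\xi+c_1\Delta^2.$$

**Proof of Theorem 2.** Feasibility and constraint satisfaction follow from Lemma 1. Write $V(k)$ and $\xi(k)$ for the values at the minimizer at time $k$.

*Part (ii).* Apply Lemma 5 with $\mathbf z^+=(0;z')$, where $z'$ is a projection of $z_0$ on $F(k+1)$. This gives

$$\mu\xi(k+1)\le V(k+1)\le W+\mu(\xi(k)-v)_+.$$

Since $W/\mu\le v/2$, induction yields

$$\xi(k)\le\max\{\xi(0)-kv/2,\ v/2\}.$$

By (4), $\operatorname{dist}(y(k),F(k))\le\rho_0+\xi(k)\le\rho-v+\xi(k)$. Avoidance therefore holds whenever $\xi(k)\le v$, and in particular for $k\ge2\operatorname{diam}(Y)/v$.

For a safe start, $\mu\xi(0)\le W+\mu v/2$. Hence $\xi(0)\le v$, and then $\xi(k)\le v$ for all $k$. The last assertion follows from Lemma 1 with $y_a=z$ and $\mathbf z=(0;z)$.

*Part (iii).* All steps are regular. Let

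$$\eta=\min\Big\{\frac1{2c_0},\frac{\kappa}{4W},\frac{v}{2\bar\xi}\Big\}.$$

Adding the inequalities of Lemmas 4 and 5 gives

$$V(k+1)\le(1-\eta)V(k)+c_2e(k+1)^2. \tag{14}$$

With $\vartheta=(1-\eta)^{1/4}$, iteration gives

$$V(k)\le\vartheta^{4k}V(0)+\frac{c_2}{1-\vartheta^2}\Big(\max_{0\le j\le k}\vartheta^{k-j}e(j)\Big)^2.$$

Lemma 2 turns this into (12). Inequality (13) follows from $M+1\le3+\sqrt{2\log_b(6H/v)}$.

*Part (i).* Let $H_0$ be the supremum in (11). If $H_0\le\bar\delta$, all steps are regular of type (B). Then (14) and (12) hold, and $e(j)\le H_0$. If $H_0>\bar\delta$, then $\|x(k)-x_t\|\le\operatorname{diam}X\le(\operatorname{diam}X/\bar\delta)H_0$. Enlarging $c$ covers both cases. ∎

## 4. Controller Properties

**Property 1** (Changing references). Feasibility and Theorem 2(ii) hold for arbitrary targets $y_t(k)\in Y_r$, since their proofs do not use the target. The function $\sqrt h$ is $1$-Lipschitz, so $\sqrt{V^O}$ is $\sqrt\omega$-Lipschitz in $y_t$. For regular sequences, (14) then gives

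$$\sqrt{V(k+1)}\le\vartheta^2\sqrt{V(k)}+\sqrt{c_2}\,e(k+1)+(\sqrt{c_2}+\sqrt\omega)\|y_t(k+1)-y_t(k)\|.$$

Thus the tracking error is exponentially ISS with respect to $e$ and the target increments together.

**Property 2** (Static regions and unreachable references). Condition (R1) is used only in Lemma 3, to join points at distance at most $\ell_q$ by a path of length at most $a\ell_q$. Since $\ell_q\ge v$, it can be weakened to the existence of paths of length at most $a\max\{\|y-z\|,v\}$.

Theorem 2(iii) therefore covers, for suitable $a$ and $H$, every static free set whose points are joined by paths of uniformly bounded length. If the target is outside such a set, passing its projection to the controller gives exponential convergence to a closest free steady output.

**Property 3** (Domain of attraction). There is $N_0$, independent of $N$, such that $X_{N+N_0}$ contains the feasible set of Santos et al. (2023) with horizon $N$ and the same $K$ and $\lambda$. Indeed, from their terminal set the local law reaches $\|x-x_a\|_P\le r$ in a bounded number of admissible steps. The pair $(x_a,u_a)$ can then be moved along a segment of $\lambda Z_s$ to $g(y_a)$. Moving $x_a$ by at most $(1-\theta)r$ per step in the $P$-norm preserves that inequality.

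**Property 4** (Travel time and problem size). Let $F(\cdot)$ be $(a,H,\bar\delta)$-regular with $e\equiv0$, and let $x(0)=x_s(z)$ with $z\in F(0)$. Then $V(0)\le2\omega v\|z-y_t\|$. By the proof of Lemma 4, $V$ drops by at least $\kappa/4$ unless $\tau=0$ and $\|z_0-y_t\|\le v$. Hence $\|y_a-y_t\|\le2v$ at all but at most $64b^M\|z-y_t\|/v$ time steps.

An itinerary has at most $\sum_q\nu_q\le2b^{M+1}/(b-1)$ legs. For fixed $b$ and $v$, this is $\exp(O(\sqrt{\ln(H/v)}))$, whatever the number of regions.

**Property 5** (Suboptimal solutions). Problem (9) is non-convex and contains the integer $\tau$. As in suboptimal MPC (Scokaert et al., 1999), it need not be solved globally. For regular sequences, (12) and the bound on $\xi(k)$ hold for any feasible selection that meets three requirements:

1. At $k\ge1$, it costs no more than the candidate built in Lemmas 4 and 5.
2. It has $J\le\|x-x_a\|_P^2$ whenever $\|x-x_a\|_P\le r$.
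3. At $k=0$, it costs no more than the local-law point used for the upper bound in Lemma 2, if that point is feasible.

These are the only uses of optimality in those two bounds. Avoidance holds from $k=0$ if the first selection has $\xi\le v$. The second requirement can be enforced by switching to the local law. The candidate needs only projections and at most $M$ path queries.

## 5. Examples

### 5.1. Moving enclosures and deforming corridors

Let $p\ge2$. Suppose the sets $O_i(k)+\rho\mathbb B$ are covered by finitely many disjoint open convex sets $E_i(k)$ with closures in $Y_r$. Suppose each $E_i(k)$ lies between concentric open balls of radii $R_i$ and $\chi R_i\le H$, and that $E_i(k+1)\subseteq E_i(k)+\delta\mathbb B$. Then $F(k)=Y_r\setminus\bigcup_iE_i(k)$ is $(\pi\chi^2/2,H,\delta)$-regular.

To see this, note that every boundary $\partial E_i(k)$ is free, which gives (R2). For (R1), follow a straight segment and replace each chord through an enclosure by a boundary arc in a plane through its center. If the chord subtends the angle $\varphi\le\pi$, its length is at least $2R_i\varphi/\pi$, and the arc has length at most $\varphi\chi^2R_i$.

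For (R3), take $y\in F(k)\cap E_i(k+1)$. Moving $y$ by $\delta$ along a unit normal that separates it from $E_i(k)$ takes it out of $E_i(k+1)$. So $y$ is within $\delta$ of the free set $\partial E_i(k+1)$.

Winding corridors are covered as well. Let $F(k)=\Phi_k(E)\subseteq Y_r$, where $E$ is compact and convex and the ratio of the upper and lower Lipschitz constants of $\Phi_k$ is at most $a$. Then (R1) holds, and (R3) holds if $\sup_E\|\Phi_{k+1}-\Phi_k\|\le\delta$.

### 5.2. A static wall

This example shows that the earlier cost has to be changed. Take $x^+=x+u$, $y=x\in\mathbb R^2$ and $\|u\|_\infty\le1$, in a large centered box. Let the region be $[0,2]\times[-N-1,N+1]$, with $y(0)=(-2,0)$ and $y_t=(4,0)$.

Consider the terminal-equality controller of Santos et al. (2023), with positive diagonal weights, a quadratic offset cost, and a power of the penetration depth as penalty. From the axis $y_2=0$, all predictions satisfy $|y_2|\le N$, where the penalty depends only on $y_1$. The problem decouples, and its unique solution in the second coordinate is zero.

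The output therefore stays on the axis and moves by at most one unit per step. Whatever the weights, it either enters the wall or never passes it. With $\rho=1/2$ and the enclosure $(-1,3)\times(-N-2,N+2)$, Theorem 2 and Property 2 give both avoidance and exponential convergence with the same horizon.

### 5.3. A folding corridor

To prove Theorem 3, we build a corridor that folds ahead of the system and straightens behind it, at several scales. Each scale slows progress by a factor $b$. Only a few folds are present at any time, so their stretches do not multiply.

In this subsection and in the proof of Lemma 6, the symbols $b,M,\nu_q,T_q,\ell_q$ denote new quantities, unrelated to the design. Fix $b\in(1,a)$. Choose $\varepsilon\in(0,1/2)$ so small that

$$\beta:=\frac{b}{1-2\varepsilon}\quad\text{satisfies}\quad\beta\,\frac{1+\varepsilon}{1-\varepsilon}\le a,$$

and put $\zeta=\varepsilon^2/(2\beta)$. For an integer $M\ge1$, set

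$$\ell_0=a(3\rho+\bar v),\qquad T_0=1,\qquad w=\ell_0b^{-M},\qquad\phi_q=b^{M+1-q}.$$

For $q=1,\dots,M$, let $\nu_q$ be the least even integer that is at least $16b\phi_q/\zeta$. Put $T_q=\nu_qT_{q-1}$ and $\ell_q=\nu_q\ell_{q-1}/b$. Then

$$\ell_{q-1}=w\phi_qT_{q-1},\qquad\ell_M=wT_M. \tag{15}$$

**Lemma 6** (Folding arcs). *For each $q\in\mathbb I_{0:M}$ there is a continuous map $G_q:[0,\ell_q]\times\mathbb R\to\mathbb R^2$, piecewise affine in its first argument, with the following properties. Here $\operatorname{len}(\Sigma,t)$ is the length of the curve $G_q(\cdot,t)$ over an interval $\Sigma$.*

*(a) $G_q(\sigma,t)=(\sigma,0)$ unless $\varepsilon\ell_q<\sigma<(1-\varepsilon)\ell_q$ and $-T_q<t<2T_q$.*

*(b) $\|G_q(\sigma,t)-(\sigma,0)\|\le\zeta\ell_q$ and $\operatorname{len}(\Sigma,t)\le|\Sigma|+\zeta\ell_q$.*

*(c) $G_q$ is $w$-Lipschitz in $t$.*

*(d) $\operatorname{len}([\sigma,\sigma'],t)\le a\|G_q(\sigma,t)-G_q(\sigma',t)\|$.*

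*(e) There are non-overlapping intervals $\Sigma_1,\dots,\Sigma_{T_q}$, ordered from left to right, with $\operatorname{len}(\Sigma_k,k)\ge\ell_0$.*

*Furthermore, write $\ell=\ell_M$ and $T=T_M$. The curve*

$$\Gamma(\sigma,t)=G_M(\sigma-i\ell,\,t-iT)+(i\ell-wt,\,0),\qquad\sigma\in[i\ell,(i+1)\ell],\ i\in\mathbb Z,$$

*satisfies (d) for all real $\sigma\le\sigma'$.*

**Proof of Theorem 3.** *Choice of $M$.* Since $\nu_q\le18b\phi_q/\zeta$,

$$\ell\le\ell_0(18/\zeta)^Mb^{M(M+1)/2}\le\ell_0b^{(M+c')^2/2},\qquad c'=\tfrac12+\log_b(18/\zeta).$$

Take $M=\big\lfloor\sqrt{2\log_b(R_0/(3\ell_0))}-c'\big\rfloor$. For large $R_0$ we then have $M\ge1$, $3\ell\le R_0$ and $2w<\rho$. Also, for some $c_*$ independent of $R_0$,

$$2w=2\ell_0b^{-M}\le c_*\exp\Big(-\sqrt{2\ln b\,\ln(R_0/\rho)}\Big).$$

*The free sets.* The map $\Gamma$ is $2w$-Lipschitz in $t$ and stays within $\zeta\ell$ of $(\sigma-wt,0)$. By (a) and (15), it equals $(\sigma-wt,0)$ when $|\sigma-wt|\ge2\ell$. Define

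$$F(k)=\Gamma([wk-R_0,\,wk+R_0],\,k).$$

This set lies in the disc, contains $(\pm R_0,0)$, and satisfies (R1) by (d).

The points of $F(k)$ with $|\sigma-wk|\ge2\ell$ belong to every free set. For the remaining points, $|\sigma-w(k+1)|\le3\ell\le R_0$, so they are within $2w$ of $F(k+1)$. Thus (R3) holds with $\delta=2w$.

*The barrier.* Extend the intervals in (e) by $\Sigma_{iT+k}=i\ell+\Sigma_k$ for $i\in\mathbb Z$. Let $\bar\sigma_k$ be the right end of $\Sigma_k$. Then $\bar\sigma_0\ge-\ell$ and $\bar\sigma_k\le wk+\ell$. At time $k$, the curve $\Gamma$ has length at least $\ell_0$ over $\Sigma_k$.

Given a sequence $y(k)$ as in the theorem, choose $\sigma_k$ with $\|y(k)-\Gamma(\sigma_k,k)\|\le\rho$, taking $\sigma_0=-R_0$. We claim that $\sigma_k\le\bar\sigma_k$ for all $k$. This holds at $k=0$. If it holds at $k$ and fails at $k+1$, then $[\sigma_k,\sigma_{k+1}]$ contains $\Sigma_{k+1}$. By (d),

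$$\ell_0\le a\|\Gamma(\sigma_k,k+1)-\Gamma(\sigma_{k+1},k+1)\|\le a(2w+2\rho+\bar v)<\ell_0,$$

which is impossible.

The first coordinate of $y(k)$ is therefore at most $\ell+\zeta\ell+\rho\le2\ell\le2R_0/3$. ∎

**Proof of Corollary 1.** For these plants, $K$, $P$, $r$ and $L$ can be chosen independently of $H$ once $H$ is large. The same is then true of $v$. By Theorem 2 and (13), the upper limit of the ratio is at most $\sqrt{\ln b/\ln a}$ for every $b>a$.

Conversely, $Y_r$ contains the disc of radius $R_0=H/(2\sqrt p)$, condition (R2) is automatic, and output increments are bounded independently of $H$. Apply Theorem 3, taking the complement of $F(k)+\rho\mathbb B$ as the region. This sequence is fixed in advance and defeats every output trajectory. Hence the lower limit is at least $\sqrt{\ln b/\ln a}$ for every $b\in(1,a)$. Let $b\to a$ in both bounds. ∎

## 6. Conclusions

We gave a linear tracking MPC that keeps the feasibility and ISS guarantees of the penalty formulation. For free sets of bounded stretch and depth that recede slowly enough, it also avoids the regions from any safe start and converges exponentially to any target that stays free. For velocity-limited integrators with at least two outputs, the exponent of the tolerated speed is optimal to leading order.

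The results assume an exact model and knowledge of the current free set, and they concern avoidance at the sampling instants. The constants are conservative, and no numerical study has been made. Nonlinear plants, occluded sensing and the lower-order terms of the critical speed remain open.

## Appendix. Proofs of Lemmas 1 to 6

**Proof of Lemma 1.** The local law contracts $\|x-x_a\|_P$ by the factor $\theta$. By (2), its state-input pairs lie in $\lambda Z+(1-\lambda)Z=Z$, and its outputs are within $\rho/2$ of $y_a$. Since $z_0\in F$ and $\rho_j\ge\rho/2$, we get $\xi=\|y_a-z_0\|$. The Lyapunov equation gives $J=\|x-x_a\|_P^2$.

For recursive feasibility, shift the input sequence, append one step of the local law, keep $y_a$, and take any itinerary in the new free set. ∎

**Proof of Lemma 2.** Suppose $\|x-x_a\|_P\le r$ at a minimizer. Substituting the local law, with $y_a$ and $\mathbf z$ unchanged, does not increase $\xi$. Optimality then gives $J\le\|x-x_a\|_P^2$. Otherwise, $J\le\bar J\le\bar J\|x-x_a\|_P^2/r^2$. In both cases $J\le c_0\|x-x_a\|_Q^2$.

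For the lower bound, if $\tau\ge1$ then $V^O\ge\kappa\ge\kappa\|x-x_t\|^2/(\operatorname{diam}X)^2$. If $\tau=0$, put $d=\|z_0-y_t\|$. By (3),

$$\|x-x_t\|_P\le\|x-x_a\|_P+L(\xi+d).$$

The bound follows from $\|x-x_a\|_Q^2\le J$, $\xi^2\le\bar\xi\xi$ and $d^2\le(\bar\xi/v)h(d)$.

For the upper bound, let $z^*$ be a projection of $y_t$ on $F$. Put $e=\|z^*-y_t\|$ and $s=\|x-x_s(z^*)\|_P$. If $s\le r$, Lemma 1 with $y_a=z^*$ and $\mathbf z=(0;z^*)$ gives $V^O\le s^2+\omega e^2$. If $s>r$, then $V^O\le(W+\mu\bar\xi)s^2/r^2$. Finally, $s\le\|x-x_t\|_P+Le$. ∎

**Proof of Lemma 3.** Suppose the first leg has level $q\ge1$. Its endpoints are at distance at most $\ell_q$. We replace it by $\nu_q$ legs of level $q-1$. These take the same total time $T_q$, so the start times of all later legs are unchanged. Each new leg starts at a time at most $T_q-1$.

In case (A), join the endpoints by a path in $F$ of length at most $a\ell_q$, and cut it into $\nu_q$ pieces of equal length. In case (B), cut the straight segment into $\nu_q$ equal pieces and project the division points on $F$. In either case the new legs have length at most $a\ell_q/\nu_q+2\bar\delta$. The left side of (8) is thus at most $a\ell_q/\nu_q+2\bar\delta T_q$, which is at most $\ell_{q-1}$ by (7).

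Repeat this operation on the first leg until it has level $0$, and hence length at most $v$. Delete that leg together with its initial point. The remaining list has:

- $\nu_{j+1}-1$ legs of each level $j<q_1$;
- $d_{q_1}-1$ legs of level $q_1$;
- all the original legs of higher levels.

This is exactly the list associated with $\tau-1$.

Now project every remaining waypoint on $F^+$. Each leg length grows by at most $2\bar\delta$, while each start time has decreased by one. So (8) is preserved. The first waypoint is within $v+\bar\delta\le2v$ of $z_0$, and the last has moved by at most $\bar\delta$. ∎

**Proof of Lemma 4.** Put $d=\|z_I-y_t\|$ and $e=\operatorname{dist}(y_t,F^+)$. Let $z'$ be a projection of $z_0$ on $F^+$, so that $\|z'-z_0\|\le\bar\delta$. Note that $\Delta\le2v$ implies $c_1\Delta^2\le\kappa/4$. Since $V_{of}\le W$, it is enough in any given case to show that

$$V_{of}(\mathbf z^+)+c_1\Delta^2\le V_{of}(\mathbf z)-\kappa/4. \tag{16}$$

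*Case 1: $\tau\ge1$.* Use Lemma 3. The term $\kappa\tau$ falls by $\kappa$. By (6) and (10), the term $\omega h$ rises by at most $2\omega v\bar\delta\le\kappa/2$. This gives (16).

*Case 2: $\tau=0$ and $d\le4e$.* Take $\mathbf z^+=(0;z')$. Then $\Delta\le\min\{\bar\delta,d+e\}\le5e$ and $\|z'-y_t\|\le9e$. Hence $V_{of}(\mathbf z^+)+c_1\Delta^2\le c_2e^2$.

*Case 3: $\tau=0$ and $4e<d\le v$.* Take $\mathbf z^+=(0;z^*)$, where $z^*$ is a projection of $y_t$ on $F^+$. Then $\Delta\le5d/4\le2v$. Since $\omega\ge128c_1$,

$$V_{of}(\mathbf z^+)+c_1\Delta^2\le\frac{\omega+25c_1}{16}\,d^2\le\tfrac12V_{of}(\mathbf z).$$

This suffices because $\kappa\le W$.

*Case 4: $\tau=0$ and $d>\max\{4e,v\}$.* Put $s=\min\{d,4H\}>v$. Let $\hat y\in Y_r$ be the point at distance $s$ from $z_0$ on the segment to $y_t$, and let $\hat z$ be its projection on $F^+$.

We have $\|\hat z-\hat y\|\le s/4$. This follows from (R2) if $s=4H$, and from $e<d/4$ if $s=d$. Hence

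$$\|\hat z-y_t\|\le d-3s/4,\qquad\|\hat z-z'\|\le5s/4+\bar\delta\le3s/2\le\ell_M.$$

Let $q$ be the least level with $\ell_q\ge3s/2$. Then $q\ge1$, and (6) gives $T_q\le3b^Ms/v$. The single leg $\mathbf z^+=(T_q;z',\hat z)$ is an itinerary in $F^+$ with $\Delta\le\bar\delta$.

By convexity of $h$, together with $h(0)=0$ and $h(d)\ge vd$, we have $h(d)-h(d-3s/4)\ge3sv/4$. Therefore

$$V_{of}(\mathbf z^+)-V_{of}(\mathbf z)\le\frac{3\kappa b^Ms}{v}-\frac{3\omega sv}{4}=-\frac{3\kappa b^Ms}{v}\le-3\kappa,$$

which gives (16). ∎

**Proof of Lemma 5.** Shift $\mathbf u$ and append $u(N)=u_a+K(x(N)-x_a)$. The appended step is admissible. It satisfies $\|x(N+1)-x_a\|_P\le\theta r$ and $\operatorname{dist}(y(N),F)\le\rho/2+\xi=\rho_N+\xi$. Thus, for $j\in\mathbb I_{0:N-1}$,

$$\operatorname{dist}(y(j+1),F^+)\le\rho_{j+1}+\xi+v=\rho_j+\xi-v.$$

Move $y_a$ along the segment towards $z_0^+$, stopping at the first point $\tilde y_a$ within $(\xi-v)_+$ of $z_0^+$. This point lies in the convex set $Y_r$. Since $\|y_a-z_0^+\|\le\xi+\Delta$, the displacement satisfies

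$$s:=\|\tilde y_a-y_a\|\le\Delta+\min\{\xi,v\}\le3v.$$

By (3) and (4), $\|x(N+1)-x_s(\tilde y_a)\|_P\le\theta r+3Lv\le r$. The candidate is therefore feasible, and $\tilde\xi\le(\xi-v)_+$.

Measured from the old equilibrium, the shifted tracking cost is at most $J-\|x-x_a\|_Q^2$. By Lemma 2, this is at most $(1-1/c_0)J$. The square root of the tracking cost is a norm of the stacked deviations, so (3) gives

$$\sqrt{\tilde J}\le\sqrt{(1-1/c_0)J}+Ls.$$

Square this, using Young's inequality with parameter $1/(2c_0)$ and the bound $s^2\le2\Delta^2+2v\min\{\xi,v\}$. The result is

$$\tilde J\le\Big(1-\frac1{2c_0}\Big)J+c_1\Delta^2+c_1v\min\{\xi,v\}.$$

Add $\mu\tilde\xi\le\mu\xi-\mu\min\{\xi,v\}$. The claim follows from $\mu\ge2\kappa/v\ge2c_1v$ and $\min\{\xi,v\}\ge v\xi/\bar\xi$. ∎

**Proof of Lemma 6.** We first record a consequence of (a) and (b). If $\Sigma$ contains an endpoint of $[0,\ell_q]$, then

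$$\operatorname{len}(\Sigma,t)\le(1+\varepsilon)|\Sigma|. \tag{17}$$

For $|\Sigma|\le\varepsilon\ell_q$ the curve over $\Sigma$ is straight. Otherwise $\zeta\ell_q\le\varepsilon|\Sigma|$.

For $q=0$, take $G_0(\sigma,t)=(\sigma,0)$ and $\Sigma_1=[0,\ell_0]$. Suppose $G_{q-1}$ has been built, and write $T'=T_{q-1}$ and $s=\ell_{q-1}/\beta$. Since $\nu_qs=(1-2\varepsilon)\ell_q$, the interval $[\varepsilon\ell_q,(1-\varepsilon)\ell_q]$ splits into $\nu_q$ cells of width $s$.

Over cells $2i-1$ and $2i$, erect a symmetric triangular tent. Its height is $s\sqrt{\beta^2-1}$ during $[(2i-3)T',(2i+1)T']$. The height falls linearly to zero over a time $\phi_qT'$ on either side of that interval. Parametrize the resulting graph by its abscissa.

While a tent is at full height, its sides are fixed segments of length $\beta s=\ell_{q-1}$. During this period, replace the side over cell $j$ by a congruent copy of $G_{q-1}(\cdot,t-(j-1)T')$, parametrized affinely by that cell. By (a), both copies are straight at the beginning and end of the period. This defines a continuous map $G_q$.

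*Property (a).* Tents are raised only for $-(1+\phi_q)T'<t<(\nu_q+1+\phi_q)T'$, and $\nu_q\ge1+\phi_q$.

*Property (b).* At any time, at most $3+\phi_q\le4\phi_q$ tents are raised. Including its copies, each has length at most $4\ell_{q-1}$ and displaces points by at most $2\ell_{q-1}$. The total excess length and the displacement are thus both at most $16\phi_q\ell_{q-1}\le\zeta\ell_q$.

*Property (c).* By (15), the height of a tent changes at a rate of at most $\ell_{q-1}/(\phi_qT')=w$. Its copies move only while that height is constant, and their speed is at most $w$.

*Property (d).* If $\sigma<\sigma'$ lie in one cell, use the induction hypothesis, or the fact that the side is straight. Otherwise, $[\sigma,\sigma']$ meets each cell in an interval that is empty or contains an endpoint of the cell. By (17),

$$\operatorname{len}([\sigma,\sigma'],t)\le(1+\varepsilon)\beta(\sigma'-\sigma).$$

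If neither point is displaced from the graph of the tents, their distance is at least $\sigma'-\sigma$. If one is displaced, its parameter is at least $\varepsilon s$ from both ends of its cell, so $\sigma'-\sigma\ge\varepsilon s$. Each displacement is at most $\zeta\ell_{q-1}=\varepsilon^2s/2$. The distance between the points is therefore at least

$$\sigma'-\sigma-\varepsilon^2s\ge(1-\varepsilon)(\sigma'-\sigma).$$

The ratio of length to distance is at most $\beta(1+\varepsilon)/(1-\varepsilon)\le a$.

*Property (e).* List the intervals of the $\nu_q$ copies in order. At time $(j-1)T'+k$, with $1\le k\le T'$, copy $j$ is in place and its own time is $k$.

Finally, the argument for (d) applies to $\Gamma$. The graph is now a straight line, the cells have width $\ell$, and the displacements are at most $\zeta\ell\le\varepsilon^2\ell/2$. For parameters in different cells it gives the ratio $(1+\varepsilon)/(1-\varepsilon)\le a$. ∎
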